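\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\xs}{x_{\mathrm{s}}}
\newcommand{\xu}{x_{\mathrm{u}}}
\DeclareMathOperator{\Res}{Res_{+}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Orders of finite stability tests for neutral-type systems with one delay: Square-root upper and lower bounds}
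\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The order at which a stability test based on the delay Lyapunov matrix becomes exact is estimated from above and from below. The systems are of neutral type, with one delay, $\|D\|\le d<1$ and the Lyapunov condition, and the weight is the identity. Let $\kappa\ge1$ bound the delay times the usual estimate of the unstable roots. Let $\Lambda$ be the smaller of the state dimension and $\log(2+M)$, where $M$ is the normalized size of the Lyapunov matrix. The polynomial test decides stability, and counts the unstable roots, at order $C\bigl(\kappa+\sqrt{\kappa\Lambda/\log(e+\Lambda/\kappa)}\bigr)$. For fixed $\kappa$, this is the square root of the known estimate. A test that uses only values of the Lyapunov matrix, associated with Chebyshev nodes, does the same at order $C(\kappa+\sqrt{\kappa\Lambda})$. The constant $C$ depends only on $d$ and is not evaluated. For $\kappa\ge28$ and large $\Lambda/\kappa$, both orders are sharp in the worst case up to constant factors, and no fixed family of scalar test functions improves on polynomials by more than a factor of order $\sqrt{\log(\Lambda/\kappa)}$.
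\end{abstract}

\end{frontmatter}

\section{Introduction}

Functionals with prescribed derivative reduce the stability of a linear delay system to the sign of one quadratic form, whose kernel is the delay Lyapunov matrix $U$ \cite{huang,kharitonov}. Every finite-dimensional restriction of this form gives a necessary condition. Egorov and Mondi\'e \cite{em} obtained such conditions from values of $U$ alone. Gomez, Egorov and Mondi\'e showed that they become sufficient at a finite order, for retarded \cite{gem19} and for neutral-type systems \cite{gem21}.

That order is very large, and much of the later work aims at reducing it. Piecewise linear functions are used in \cite{alex23} and Legendre polynomials in \cite{bgs}. Portilla, Bajodek and Mondi\'e \cite{pbm} treat neutral-type systems. They observe that all polynomial approximations lead to the same matrix $\bP_N$, and they estimate a sufficient order by Chebyshev projection. Alexandrova and Belov \cite{ab1,ab2} lower the order while keeping a test made of values of $U$, and Aleksandrova \cite{alex26} has recently introduced exponential test functions.

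These estimates control an approximation error by bounds on $U$, so they depend on its size $M$. When the delay and the coefficient norms are bounded, they grow algebraically in $M$ for the tests made of values, and like $\log M/\log\log M$ for the test of \cite{pbm}. They diverge where $U$ does, in particular at the stability boundary. To our knowledge, it has not been determined how much of this growth belongs to the tests and how much to the proofs.

Here we answer this question for the systems of \cite{pbm}: one delay $h$, $\|D\|\le d<1$ and the Lyapunov condition, with weight $W=I_n$. Let $r$ be the usual bound on the unstable roots, let $\kappa\ge\max\{1,hr\}$, and let $\Lambda=\min\{n,\log(2+M)\}$. With constants that depend only on $d$, we prove the following.
\begin{enumerate}
\item The number of negative eigenvalues of $\bP_N$ equals the number of unstable roots once $N\ge C\bigl(\kappa+\sqrt{\kappa\Lambda/\log(e+\Lambda/\kappa)}\bigr)$ (Theorem~\ref{th:pol}).
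\item The matrix $\{U(t_i-t_j)\}_{i,j=0}^N$ has the same property once $N\ge C(\kappa+\sqrt{\kappa\Lambda})$ for Chebyshev nodes, and once $N\ge C(\kappa^2+\kappa\Lambda)$ for equidistant nodes (Theorem~\ref{th:val}).
\item Let $\kappa\ge28$ and let $\Lambda/\kappa$ be large. In the worst case, the polynomial order is then sharp, no choice of nodes is better than the Chebyshev nodes, and every fixed family of scalar test functions needs at least $c\sqrt{\kappa\Lambda}/\log(\Lambda/\kappa)$ elements (Theorem~\ref{th:low} and Corollary~\ref{cor:sharp}). Sharpness is meant up to constant factors.
\end{enumerate}
Thus the order stays bounded at the stability boundary in each fixed dimension, but it cannot in general be chosen from the delay and the coefficient norms alone. The results concern growth rates. We do not compute numerical values of the constants.

For the upper bounds, we show that the functional is positive on the orthogonal complement of the test space. An element of this complement generates a solution of the adjoint equation, which can be continued so as to oscillate on a half-line. An entire function that is controlled on a half-line grows slowly near its end point, and this produces the square root. For the lower bounds, a long stable chain hides one unstable state from the test.

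Section~\ref{sec:prelim} recalls the functional and collects the approximation tools. The upper and lower bounds are proved in Section~\ref{sec:main}. Two examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm. The norms of $L^2(I)$ and $L^2(\R)$ are $\|\cdot\|_I$ and $\|\cdot\|_2$, and $\cH^{1}$, $\cH^{-1}$ are the Sobolev spaces, on $\R$ unless an interval is indicated. We write $\hat f(s)=\int e^{-st}f(t)\dd t$ and, for a matrix function, $\check X(t)=X^\top(-t)$. The Dirac mass at $t$ is $\delta_t$. The negative index of a quadratic form is the largest dimension of a subspace on which it is negative definite. The letters $C,c$ denote positive constants that depend at most on $d$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neutral-type delay systems and finite stability tests}

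Consider the system
\begin{equation}\label{eq:sys}
\frac{\dd}{\dd t}[x(t)-Dx(t-h)]=A_0x(t)+A_1x(t-h),
\end{equation}
with $h>0$ and real $n\times n$ matrices. Its roots are the zeros of $\det\Delta$, where $\Delta(s)=s(I_n-De^{-sh})-A_0-A_1e^{-sh}$. We put $H=\Delta^{-1}$.

\begin{assumption}\label{as}
One has $\|D\|\le d$ for a fixed $d<1$. The Lyapunov condition holds, that is, the sums of two roots are bounded away from zero.
\end{assumption}

This assumption is in force throughout. By \cite[Chapter~6]{kharitonov}, there is then a unique delay Lyapunov matrix for the weight $W=I_n$. It is the continuous function on $[-h,h]$ that satisfies
\begin{gather}
U'(\theta)-U'(\theta-h)D=U(\theta)A_0+U(\theta-h)A_1,\quad\theta\in(0,h),\label{eq:dyn}\\
U(-\theta)=U^\top(\theta),\qquad P-D^\top PD=-I_n,\label{eq:alg}
\end{gather}
where $P=U'(+0)-U'(-0)$. Define
\begin{equation}\label{eq:v}
\begin{split}
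v(\xi,\ph)={}&\xi^\top U(0)\xi+2\xi^\top\!\int_{-h}^0\bigl[U^\top(h+\theta)A_1-U'^\top(h+\theta)D\bigr]\ph(\theta)\dd\theta\\
&+\int_{-h}^0\!\int_{-h}^0\ph^\top(\theta_1)\Psi(\theta_1-\theta_2)\ph(\theta_2)\dd\theta_2\dd\theta_1\\
&-\int_{-h}^0\ph^\top(\theta) D^\top PD\ph(\theta)\dd\theta,
\end{split}
\end{equation}
where $\Psi=A_1^\top UA_1+2A_1^\top U'D-D^\top U''D$ away from zero. The functional with derivative $-\|x(t)\|^2$ is $v_0(\ph)=v(\ph(0)-D\ph(-h),\ph)$.

Two tests are considered. The first is that of \cite{pbm}: $\bP_N$ is the symmetric matrix of the form
\[
(\xi,\Phi_0,\dots,\Phi_{N-1})\mapsto v\Bigl(\xi,\sum_{k=0}^{N-1}\theta^k\Phi_k\Bigr)
\]
on $\R^{n(N+1)}$. The second is that of \cite{em,gem21}: for nodes $0=t_0<\dots<t_N=h$,
\[
\bK_N=\{U(t_i-t_j)\}_{i,j=0}^N.
\]
The orders are expressed through
\begin{equation}\label{eq:par}
r=\frac{\|A_0\|+\|A_1\|}{1-\|D\|},\quad M=\frac1h\max_{[0,h]}\|U\|,\quad\Lambda=\min\{n,\log(2+M)\},
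\end{equation}
and any number $\kappa\ge\max\{1,hr\}$.

Rescaling time replaces $A_j$ by $hA_j$ and $U(\theta)$ by $U(h\theta)/h$. It preserves $hr$, $M$ and the inertia of both matrices. \emph{From now on, $h=1$.}

\begin{remark}
A general weight $W>0$ is reduced to $I_n$ by the change of variables $x\mapsto W^{1/2}x$, and all norms are then taken in the new variables. Every Schur stable matrix $D$ becomes a strict contraction for a suitable $W$.
\end{remark}

For $\Re s\ge0$ one has
\begin{equation}\label{eq:Delta}
\|\Delta(s)\|\le2|s|+\kappa,\qquad\|H(s)\|\le\frac1{(1-d)(|s|-\kappa)}\quad\text{if }|s|>\kappa.
\end{equation}
No root lies on the imaginary axis. Let $\nu$ be the number of roots in $\Re s>0$, with multiplicities, and let $\Res$ denote the sum of the residues at these roots.

We use three standard facts \cite{hvl,kharitonov}. System \eqref{eq:sys} is exponentially stable if and only if $\nu=0$. The space $\mathcal E$ of exponential polynomial solutions with exponents in $\Re s>0$ has dimension $\nu$. The fundamental matrix $K$, which vanishes for $t<0$, splits as
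\[
K=G+K_{\mathrm u},\qquad K_{\mathrm u}(t)=\Res e^{st}H(s),
\]
where $G\in L^2(\R)$ has Fourier transform $H(i\omega)$.

\subsection{The functional as a form on forcing terms}

Let $\cL$ be the operator with symbol $\Delta(s)$, so that \eqref{eq:sys} reads $\cL x=0$. Its adjoint has symbol $\Delta^\top(-s)$:
\[
\cL^*y(t)=-y'(t)+D^\top y'(t+1)-A_0^\top y(t)-A_1^\top y(t+1).
\]
Representations of the following kind are known \cite{huang,kharitonov}. We verify the version that we need.

\begin{lemma}\label{lem:U}
Let $R(t)=\Res e^{st}H^\top(-s)H(s)$. Then
\begin{equation}\label{eq:U}
U=\check G*G+R+\check R.
\end{equation}
If $U$ is extended to $\R$ by this formula, then $\cL^*U=K$, and \eqref{eq:dyn} holds for almost all $\theta>0$.
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:U} is continuous and has the symmetry in \eqref{eq:alg}. The operator $\cL^*$ maps $\check G*G$ to $G$ and $R$ to $K_{\mathrm u}$. It maps $\check R$ to zero, because $H(-s)$ is analytic at the unstable roots. The sum is therefore mapped to $K$, which vanishes for $t<0$. By transposition, this gives \eqref{eq:dyn} for $\theta>0$. Finally,
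\[
H^\top(-i\omega)H(i\omega)=\frac1{1+\omega^2}\sum_{j,k\ge0}(D^\top)^jD^ke^{i\omega(j-k)}+O\bigl((1+|\omega|)^{-3}\bigr).
\]
Hence the derivative has the jump $P=-\sum_j(D^\top)^jD^j$ at zero, and \eqref{eq:alg} holds. Uniqueness gives \eqref{eq:U}.
\end{proof}

Let $\cF$ be the space of $\R^n$-valued distributions in $\cH^{-1}$ that are supported in $[0,1]$. They satisfy $|\langle F,u\rangle|\le C\|F\|_{\cH^{-1}}\|u\|_{\cH^1(0,1)}$. On $\cF$ we define the symmetric form
\[
Q(F_1,F_2)=\langle F_1,U*F_2\rangle,\qquad Q(F)=Q(F,F).
\]
Then $\bK_N$ is the matrix of $Q$ on the combinations $\sum_i\xi_i\delta_{t_i}$. Let $\ph_1(t)=\ph(t-1)$ on $[0,1]$ and $\ph_1=0$ elsewhere. Expanding $Q$ and comparing with \eqref{eq:v} gives
\begin{equation}\label{eq:vQ}
v(\xi,\ph)=Q(F_{\xi,\ph}),\qquad F_{\xi,\ph}=\xi\delta_0+A_1\ph_1+D\ph_1',
\end{equation}
where the derivative is distributional.

With each $F\in\cF$ we associate
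\[
x=K*F=\xs+\xu,\quad\xs=G*F,\quad\xu=K_{\mathrm u}*F\in\mathcal E,\quad y=U*F,
\]
the meromorphic function $\hat x=H\hat F$, and
\[
g(t)=A_1^\top y(t+1)-D^\top y'(t+1)\ \text{ on }(-1,0),\qquad g=0\ \text{ elsewhere}.
\]
Here $\xs\in L^2(\R)$ has Fourier transform $\hat x(i\omega)$, the function $y$ is locally in $\cH^1$, and $\cL^*y=x$. Since $F=\cL\xs$, we have
\begin{equation}\label{eq:Fx}
\|F\|_{\cH^{-1}}\le C\kappa\|\xs\|_2.
\end{equation}
The definitions also give
\begin{equation}\label{eq:pair}
Q(F_{\xi,\ph},F)=\xi^\top y(0)+\int_{-1}^0\ph^\top g\,\dd t.
\end{equation}

We shall use the transform $Y(s)=\int_0^\infty e^{-st}y(t)\dd t$. It is obtained by applying $F$, in the variable $\tau\in[0,1]$, to
\begin{equation}\label{eq:Z}
Z(s,\tau)=\int_{-\tau}^0U(\theta)e^{-s(\theta+\tau)}\dd\theta+e^{-s\tau}Z_0(s),
\end{equation}
where $Z_0(s)=\int_0^\infty e^{-st}U(t)\dd t$. As in \cite[Section~5]{alex26}, the dynamic property yields
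\begin{equation}\label{eq:Z0}
Z_0(s)=\Bigl[U(0)-U(-1)D+\int_{-1}^0U(\theta)e^{-s(\theta+1)}\dd\theta\,(A_1+sD)\Bigr]H(s).
\end{equation}
So $Y$ is meromorphic, with poles only at roots of the system.

Part (a) of the next lemma is an inertia theorem in the spirit of \cite{os}; see \cite{anik} for related statements on delay equations. Part (b) is an $L^2$ version of the derivative bounds used in \cite{az,pbm}.

\begin{lemma}\label{lem:Q}
The following statements hold.
\begin{enumerate}
\item[(a)] The negative index of $Q$ on $\cF$ is $\nu$, and
\begin{equation}\label{eq:Qres}
Q(F)=\|\xs\|_2^2+2\Res\hat x^\top(-s)\hat x(s).
\end{equation}
\item[(b)] $\|\xu^{(k)}\|_{(-\infty,0)}\le\kappa^k\|\xs\|_2$ for all $k\ge0$.
\item[(c)] If $y(0)=0$, then $\Delta^\top(-s)Y(s)=\hat x(s)-\hat g(s)$ and
\begin{equation}\label{eq:key}
Q(F)=\|\xs\|_2^2+2\int_{-1}^0g^\top\xu\,\dd t.
\end{equation}
\end{enumerate}
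\end{lemma}
\begin{proof}
(a) Formula \eqref{eq:Qres} follows from \eqref{eq:U}. If $\xu=0$, the residues vanish. Thus $Q\ge0$ on a subspace of codimension at most $\nu$. Conversely, for $u\in\mathcal E\setminus\{0\}$ take $F=\cL(u\mathbf 1_{[0,\infty)})\in\cF$. Then $x=u\mathbf 1_{[0,\infty)}$, so $F\ne0$, and $\hat x$ is strictly proper and rational with poles at unstable roots only. Closing the contour to the right in Parseval's formula gives $\|\xs\|_2^2=-\Res\hat x^\top(-s)\hat x(s)$. Hence $Q(F)=-\|\xs\|_2^2<0$ on a subspace of dimension $\nu$.

(b) Equation \eqref{eq:sys} gives $\|u'\|_{(-\infty,0)}\le r\|u\|_{(-\infty,0)}$ for $u\in\mathcal E$, and $\mathcal E$ is invariant under differentiation. For $t<0$ we have $x=0$, so $\xu=-\xs$ there.

(c) If $y(0)=0$, then $\cL^*(y\mathbf 1_{[0,\infty)})=x-g$. Its transform is the first identity, which implies
\[
\hat x^\top(-s)\hat x(s)=\hat g^\top(-s)\hat x(s)+Y^\top(-s)\hat F(s).
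\]
By the Lyapunov condition, the last term is analytic at the unstable roots. Since $\xu(t)=\Res e^{st}\hat x(s)$, formula \eqref{eq:key} follows from \eqref{eq:Qres}.
\end{proof}

\begin{corollary}\label{cor:crit}
Let $\cV\subset\cF$ be a finite-dimensional subspace. Suppose that $Q(F)>0$ for every $F\ne0$ that is $Q$-orthogonal to $\cV$. Then $Q$ is nondegenerate on $\cV$ and has negative index $\nu$ there.
\end{corollary}
\begin{proof}
The hypothesis gives $\cV\cap\cV^\perp=\{0\}$. Hence $\cF=\cV\oplus\cV^\perp$, and $Q$ is positive on the second summand.
\end{proof}

\subsection{Preliminaries on polynomial approximation}

\subsubsection{Legendre polynomials}
Let $\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$. Let $\cO_m\subset L^2((0,1),\R^n)$ be the orthogonal complement of the polynomials of degree less than $m$, and put $\cI u(t)=\int_0^tu$. For $k\ge1$,
\begin{equation}\label{eq:leg}
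\cI\ell_k=\alpha_{k+1}\ell_{k+1}-\alpha_k\ell_{k-1},\qquad\alpha_k=\frac1{2\sqrt{4k^2-1}}\le\frac1{3k}.
\end{equation}
For $m\ge1$, the operator $\cI$ therefore maps $\cO_m$ into $\cO_{m-1}$ with norm at most $2/(3m)$, and the images vanish at $0$ and $1$. Repeated integration by parts gives
\begin{equation}\label{eq:jack}
\Bigl|\int_0^1u^\top f\,\dd t\Bigr|\le\frac1{N!}\|u\|_{(0,1)}\|f^{(N)}\|_{(0,1)},\qquad u\in\cO_N.
\end{equation}
Since $\ell_k^2\le2k+1$, a polynomial $p$ of degree less than $m$ satisfies
\begin{equation}\label{eq:nik}
\max_{[0,1]}\|p\|\le m\|p\|_{(0,1)}.
\end{equation}

\subsubsection{Systems of nodes}
Write the nodes as $t_i=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$, and define their mesh by
\[
\mu=\max_i\sin(\vartheta_{i+1}-\vartheta_i).
\]
The Chebyshev nodes $t_i=\sin^2\frac{i\pi}{2N}$ have $\mu\le\pi/(2N)$. The equidistant nodes have $\mu=N^{-1/2}$.

A direct computation shows that $\sin^2(\vartheta_{i+1}-\vartheta_i)\,t(1-t)-(t-t_i)(t_{i+1}-t)$ is the square of an affine function of $t$. Hence $(t-t_i)(t_{i+1}-t)\le\mu^2t(1-t)$ on $[0,1]$, and $t_{i+1}-t_i\le\mu$.

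Let $p$ be a polynomial of degree at most $k$, and let $\bar p$ equal its mean on each cell $[t_i,t_{i+1}]$. The Legendre differential operator of any interval has the eigenvalues $j(j+1)$, $j\ge0$. Using this on each cell and then on $[0,1]$, we obtain
\begin{equation}\label{eq:mean}
\begin{split}
\|p-\bar p\|_{(0,1)}^2&\le\frac12\sum_i\int_{t_i}^{t_{i+1}}(t-t_i)(t_{i+1}-t)\|p'\|^2\dd t\\
&\le\frac{\mu^2}2\int_0^1t(1-t)\|p'\|^2\dd t\le k^2\mu^2\|p\|_{(0,1)}^2.
\end{split}
\end{equation}

\subsubsection{Growth near the end of a half-line}
The next lemma is the source of the square root. It plays, for entire functions, the role of the inequality of Coppersmith and Rivlin \cite{cr} for polynomials bounded on a grid. The potential theory used here and below can be found in \cite{ransford}.

\begin{lemma}\label{lem:edge}
There is an absolute constant $C_0$ with the following property. Let $L\ge\Omega\ge1$ and $m\ge C_0\Omega$. Let $f:\mathbb C\to\mathbb C^n$ be entire, with $\|f(z)\|\le e^{L+\Omega|z|}$ and
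\begin{equation}\label{eq:loc}
\|f(t)\|\le\max\Bigl\{1,\ 2^{-m}\max_{|z-t|\le8}\|f(z)\|\Bigr\}\qquad\text{for all }t\le0.
\end{equation}
Then, for $|z|\le8$,
\[
\log\|f(z)\|\le C_0\frac{L\Omega}m+\frac m{16}\dist\bigl(z,(-\infty,0]\bigr).
\]
\end{lemma}
\begin{proof}
Take $C_0=800^2$, $a=8L/\Omega\ge8$ and $T=C_0L\Omega/m^2\le a/2$. Let $\Sigma=[-2a,0]$, and let $\mathcal B$ be the disc $|z+a|\le3a$. It contains the $8$-neighbourhood of $\Sigma$, and $\log\|f\|\le33L$ on $\partial\mathcal B$.

For $\rho\in[a-T,a]$, let $\mathcal G_\rho$ be the Green function, with pole at infinity, of the complement of $[-a-\rho,-a+\rho]$. Extended by zero to this segment, it is continuous and nonnegative. It is harmonic off $\Sigma$, with $|\nabla\mathcal G_\rho(z)|=|(z+a)^2-\rho^2|^{-1/2}$, and it is at least $\log3>1$ on $\partial\mathcal B$. Put
\[
\Phi(z)=\frac{33L}T\int_{a-T}^a\mathcal G_\rho(z)\dd\rho.
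\]
Since $|(z+a)^2-\rho^2|\ge\frac a2\bigl||\Re z+a|-\rho\bigr|$, we have $|\nabla\Phi|\le132L/\sqrt{aT}\le m/16$ off $\Sigma$. Thus $\Phi$ is Lipschitz on $\mathbb C$ with constant $m/16$. It vanishes on $[-2a+T,-T]$, so
\[
\Phi(z)\le\frac m{16}\bigl(T+\dist(z,\Sigma)\bigr).
\]

It remains to show that $\log\|f\|-\Phi\le0$ on $\mathcal B$. This function is upper semicontinuous, subharmonic off $\Sigma$ and nonpositive on $\partial\mathcal B$. A positive maximum would be attained at some $t\in\Sigma$, and there $\|f(t)\|>1$. By \eqref{eq:loc}, $\log\|f\|$ is larger by at least $m\log2$ at a point within distance $8$ of $t$. Over that distance $\Phi$ increases by at most $m/2<m\log2$, which contradicts maximality.
\end{proof}

\section{Main results}\label{sec:main}

We first split a continuation of $y=U*F$ into a small part and an entire part. The sufficient orders for the two tests follow from this splitting. The lower bounds come last.

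\subsection{A splitting of the adjoint solution}

The parameter $\Lambda$ enters the upper bounds only through the following lemma.

\begin{lemma}\label{lem:split}
Let $F\in\cF$ with $y(0)=0$. Let $\tilde y$ be continuous, equal to $y$ on $[0,\infty)$, and in $\cH^1(-\infty,0)$. Put $w=\cL^*\tilde y-x$ and
\[
S=\|\xs\|_2+\|w\|_2+\|g\|_2+\|\tilde y\|_{(-\infty,0)}.
\]
Then $\tilde y=y_1+y_2$, where $\|y_1\|_{\cH^1}\le C(\|\xs\|_2+\|w\|_2)$, and $y_2$ is entire with
\begin{equation}\label{eq:glob}
\|y_2(z)\|+\|y_2'(z)\|\le e^{C(\Lambda+\kappa)+4\kappa|z|}S.
\end{equation}
\end{lemma}
\begin{proof}
Both $\tilde y-y$ and $w=\cL^*(\tilde y-y)\in L^2(\R)$ vanish for $t>0$. Hence $\tilde y=y+\check K*w$, and by \eqref{eq:U}
\[
\tilde y=\check G*(\xs+w)+R*F+\bigl(\check R*F+\check K_{\mathrm u}*w\bigr).
\]
The last bracket is an exponential polynomial with exponents in $\Re s<0$. All the other terms are square integrable on $(-\infty,0)$, so it is zero.

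Let $y_1$ be the part of $\check G*(\xs+w)$ with frequencies $|\omega|>2\kappa$. Its bound follows from \eqref{eq:Delta}. The function $y_2=\tilde y-y_1$ is entire, of exponential type at most $2\kappa$. Its Borel transform $B$ \cite[Chapter~5]{boas} is analytic for $|s|>2\kappa$, and
\[
y_2(z)=\frac1{2\pi i}\oint_{|s|=4\kappa}e^{sz}B(s)\dd s.
\]
For \eqref{eq:glob}, it suffices to prove $\|B(s)\|\le e^{C(\Lambda+\kappa)}S|\Re s|^{-1/2}$ on this circle, since the singularity is integrable. By analytic continuation,
\[
B(s)=\begin{cases}-\int_{-\infty}^0e^{-st}(\tilde y-y_1)\dd t,&\Re s<0,\\[2pt]
Y(s)-\int_0^\infty e^{-st}y_1\dd t,&\Re s>0.\end{cases}
\]
Both integrals are at most $CS|\Re s|^{-1/2}$ in norm. We estimate $Y$ on the right half of the circle in two ways.

\emph{In terms of $M$.} Equations \eqref{eq:Delta}, \eqref{eq:Z} and \eqref{eq:Z0} give $\|Z\|\le CM$. Moreover, $\partial_\tau Z=U(-\tau)-sZ$. With \eqref{eq:Fx}, this yields $\|Y(s)\|\le C\kappa^2M\|\xs\|_2$.

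\emph{In terms of $n$.} Put $\chi(s)=\det\Delta(s)/(s+\kappa)^n$. By \eqref{eq:Delta}, $|\chi|\le3^n$ for $\Re s\ge0$, and $|\chi|\ge(3(1-d)/5)^n$ on the half-circle. Also $|\det\Delta|\,\|H\|\le\|\Delta\|^{n-1}$, so $|\chi|\,\|H\|\le3^n$ on the imaginary axis.

By \eqref{eq:U}, $y-R*F\in L^2(0,\infty)$. The transform of $R*F$ over $(0,\infty)$ is strictly proper and rational, and its poles are cancelled by the zeros of $\chi$. Therefore $\chi Y$ belongs to the Hardy space of the right half-plane. By Lemma~\ref{lem:Q}(c), its boundary values have norm at most $3^n\|\hat x(i\omega)-\hat g(i\omega)\|$. It follows that $\|Y(s)\|\le C^nS(\Re s)^{-1/2}$ on the half-circle.

The smaller of the two estimates gives the claim.
\end{proof}

\subsection{Sufficient order: polynomial approximations}

\begin{theorem}\label{th:pol}
There is a constant $C$, depending only on $d$, such that the following holds. If Assumption~\ref{as} is satisfied and
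\begin{equation}\label{eq:Npol}
N\ge C\left(\kappa+\sqrt{\frac{\kappa\Lambda}{\log(e+\Lambda/\kappa)}}\right),
\end{equation}
then $\bP_N$ has exactly $\nu$ negative eigenvalues. In particular, system \eqref{eq:sys} is exponentially stable if and only if $\bP_N\ge0$.
\end{theorem}
\begin{proof}
Put $m=\lfloor N/2\rfloor$ and $\eta=(\kappa/m)^m$. Let $\beta\ge64$ be a large constant, depending only on $d$, to be fixed below. If $C$ in \eqref{eq:Npol} is large enough, then $m/\kappa\ge(e+\Lambda/\kappa)^{1/4}$, and
\begin{equation}\label{eq:m}
m\ge\beta\kappa,\qquad\log\frac1\eta=m\log\frac m\kappa\ge\beta\,\frac{\kappa\Lambda}m.
\end{equation}

Let $\cV$ consist of the $F_{\xi,\ph}$ with $\xi\in\R^n$ and $\deg\ph<N$. By \eqref{eq:vQ}, the negative index of $\bP_N$ is that of $Q$ on $\cV$. Let $F\ne0$ be $Q$-orthogonal to $\cV$. By \eqref{eq:pair}, $y(0)=0$ and $g(-\cdot)\in\cO_N$. In view of Corollary~\ref{cor:crit}, it suffices to prove $Q(F)>0$.

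\emph{Step 1: an oscillating continuation of $y$.} Let $\Pi$ be the orthogonal projection onto $\cO_m$. We seek a square summable sequence $(u_j)_{j\ge0}$ in $\cO_m$ such that
\begin{equation}\label{eq:rec}
\begin{split}
u_0&=\Pi\cI A_0^\top u_0+g(-\cdot),\\
u_j&=D^\top u_{j-1}+\Pi\cI(A_0^\top u_j+A_1^\top u_{j-1}),\quad j\ge1.
\end{split}
\end{equation}
Give such sequences the Hilbert norm $\|\cdot\|_*$ in which the $k$-th Legendre coefficient of each term is multiplied by $(m/\kappa)^{\max\{N-k,0\}}$. The forcing term has norm $\|g\|_2$. By \eqref{eq:leg}, $\Pi\cI$ has norm at most $\frac2{3m}\cdot\frac m\kappa$. The linear part of \eqref{eq:rec} therefore has norm at most $\|D\|+\frac23(1-\|D\|)<1$. So a solution exists, and $\|u\|_*\le3\|g\|_2/(1-\|D\|)$.

Define $\tilde y(-j-t)=\cI u_j(t)$ for $t\in[0,1]$ and $j\ge0$, and let $\tilde y=y$ on $[0,\infty)$. This function vanishes at the nonpositive integers. It satisfies the hypotheses of Lemma~\ref{lem:split}, with $\|\tilde y\|_{(-\infty,0)}\le C\|g\|_2$. With $u_{-1}=0$, its residual is
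\[
w(-j-\cdot)=(\Pi-I)\,\cI(A_0^\top u_j+A_1^\top u_{j-1}).
\]
By \eqref{eq:leg}, only the $m$-th Legendre coefficients contribute. Hence
\begin{equation}\label{eq:w}
\|w\|_2\le\frac{(1-\|D\|)\kappa}{3m}\Bigl(\frac\kappa m\Bigr)^{N-m}\|u\|_*\le\eta\|g\|_2.
\end{equation}
The first equation of \eqref{eq:rec} also gives
\begin{equation}\label{eq:g}
\|g\|_2\le2\|\tilde y'\|_{(-1,0)}.
\end{equation}

\emph{Step 2: a bound for $g$.} Put $E=\|\xs\|_2+\eta\|g\|_2>0$. In Lemma~\ref{lem:split} we now have $\|y_1\|_{\cH^1}\le CE$ and $S\le CE/\eta$.

Fix $t\le0$ and an interval $I=[-j-1,-j]$, $j\ge0$, that contains $t$. Let $p$ be the Taylor polynomial of $y_2'$ at $t$, of degree $m-1$, and put $X=\max_{|z-t|\le8}\|y_2'(z)\|$. Cauchy's estimates give $\|y_2'-p\|\le2\cdot8^{-m}X$ on $I$. Since $y_1'+y_2'=\tilde y'$ is orthogonal to $p$ on $I$, we get $\|p\|_I\le CE+2\cdot8^{-m}X$. By \eqref{eq:nik}, there is a constant $C_1\ge1$, depending only on $d$, such that
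\[
\|y_2'(t)\|=\|p(t)\|\le\max\{C_1mE,\ 2^{-m}X\}.
\]

For $\beta\ge4C_0$, Lemma~\ref{lem:edge} applies to $f=y_2'/(C_1mE)$, with $\Omega=4\kappa$ and $L=C(\Lambda+\kappa)+\log(1/\eta)$. Using it on $[-1,0]$, together with \eqref{eq:g}, we obtain
\[
\|g\|_2\le Cm\,e^{C\kappa L/m}E.
\]
By \eqref{eq:m}, $\kappa L/m\le(C/\beta)\log(1/\eta)$ and $1/\eta\ge\beta^m$. We can therefore fix $\beta$ so large that $\|g\|_2\le\eta^{-1/2}E$. Since $\eta\le1/64$, the term $\eta^{1/2}\|g\|_2$ on the right is absorbed, and
\[
\|g\|_2\le2\eta^{-1/2}\|\xs\|_2.
\]

\emph{Step 3: positivity.} We have $\kappa^N/N!\le(e\kappa/(2m))^{2m}\le\eta$. By \eqref{eq:jack} and Lemma~\ref{lem:Q}(b),
\[
\Bigl|\int_{-1}^0g^\top\xu\,\dd t\Bigr|\le\eta\|g\|_2\|\xs\|_2\le2\eta^{1/2}\|\xs\|_2^2.
\]
Now \eqref{eq:key} gives $Q(F)\ge\frac12\|\xs\|_2^2>0$.
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:Npol} increases with $\Lambda$. Replacing $\Lambda$ by $\log(2+M)$ gives an order that is valid in every dimension. Replacing it by $n$ gives an order that does not involve $U$.
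\end{remark}

\subsection{Sufficient order: values of the Lyapunov matrix}

\begin{theorem}\label{th:val}
There is a constant $C$, depending only on $d$, such that the following holds. If Assumption~\ref{as} is satisfied and the mesh of the nodes obeys
\begin{equation}\label{eq:Nval}
1/\mu\ge C\bigl(\kappa+\sqrt{\kappa\Lambda}\bigr),
\end{equation}
then $\bK_N$ is nonsingular and has exactly $\nu$ negative eigenvalues. In particular, system \eqref{eq:sys} is exponentially stable if and only if $\bK_N>0$. With a larger constant, this applies to Chebyshev nodes for $N\ge C(\kappa+\sqrt{\kappa\Lambda})$, and to equidistant nodes for $N\ge C(\kappa^2+\kappa\Lambda)$.
\end{theorem}
\begin{proof}
Let $F\ne0$ be $Q$-orthogonal to all combinations $\sum_i\xi_i\delta_{t_i}$. Then $y(t_i)=0$ for every $i$, and so $\|y\|_{(0,1)}\le\mu\|y'\|_{(0,1)}$. We may assume $\kappa\mu\le1$. Put $E=\|\xs\|_2+\|y'\|_{(0,1)}$.

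Continue $y$ from $[0,\infty)$ to $t<0$ by the rule $\tilde y(t)=D^\top\tilde y(t+1)$. Since $y(0)=y(1)=0$, the function $\tilde y$ is continuous, and $\|\tilde y\|_{\cH^1(-\infty,0)}\le CE$. For $t<0$, its residual is $w(t)=-A_0^\top\tilde y(t)-A_1^\top\tilde y(t+1)$. Thus $\|w\|_2\le C\kappa\mu E$. In Lemma~\ref{lem:split} we have $S\le CE$ and
\[
\|y_1\|_{\cH^1}\le C(\|\xs\|_2+\kappa\mu E).
\]
In particular, $\|y_2(t)\|\le CE$ for $t\le0$. Apply Lemma~\ref{lem:edge} to $y_2/(CE)$, with $\Omega=4\kappa$, $L=C(\Lambda+\kappa)$ and $m=C_0\sqrt{L\Omega}$. It gives
\[
\|y_2(z)\|\le e^{C(\kappa+\sqrt{\kappa\Lambda})}E,\qquad|z|\le8.
\]
By Taylor expansion at zero, there are an integer $k$ with $\kappa\le k\le C(\kappa+\sqrt{\kappa\Lambda})$ and a polynomial $p$ of degree at most $k$ such that $\|y_2'-p\|_{(0,1)}\le E/4$. Then $\|p\|_{(0,1)}\le CE$.

The function $y'$ has mean zero on every cell, so it is orthogonal to $\bar p$. By \eqref{eq:mean},
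\[
\|y'\|_{(0,1)}\le\|y'-\bar p\|_{(0,1)}\le C\|\xs\|_2+\bigl(\tfrac14+Ck\mu\bigr)E.
\]
If the constant in \eqref{eq:Nval} is large, the last bracket is at most $1/2$. Hence $\|y'\|_{(0,1)}\le C\|\xs\|_2$. Integration by parts and Lemma~\ref{lem:Q}(b) now give
\[
\Bigl|\int_{-1}^0g^\top\xu\,\dd t\Bigr|=\Bigl|\int_0^1y^\top(t)\,(A_1\xu+D\xu')(t-1)\,\dd t\Bigr|\le C\kappa\mu\|\xs\|_2^2.
\]
After enlarging the constant in \eqref{eq:Nval} once more, \eqref{eq:key} yields $Q(F)>0$. Corollary~\ref{cor:crit} completes the proof.
\end{proof}

\subsection{Necessary orders: general test functions}

Let $V$ be a finite-dimensional space of real scalar distributions in $\cH^{-1}$, supported in $[0,1]$. The \emph{$V$-test} is the condition $Q\ge0$ on $V^n$.

Dirac masses give the test $\bK_N\ge0$. By \eqref{eq:vQ}, any positivity test for $v$ on the vector-valued combinations of $N$ fixed scalar functions follows from a $V$-test with $\dim V\le2N+1$. This covers polynomial, piecewise linear and exponential test functions. We shall construct unstable systems that pass a given $V$-test. All constants in the next lemma and theorem are absolute, apart from the indicated dependence on $B$.

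Let $\kappa\ge28$, $b=\kappa/4$, $\eps=b/8$ and $\lambda\in[2b,3b]$. Consider the chain
\begin{equation}\label{eq:chain}
\begin{split}
\dot x_0(t)&=\lambda x_0(t),\\
\dot x_j(t)&=-\eps x_j(t)+b\,x_{j-1}(t-1),\quad j=1,\dots,n-1.
\end{split}
\end{equation}
It has $D=0$ and $r\le\kappa$, and its only roots are $\lambda$ and $-\eps$. So it satisfies Assumption~\ref{as}, and $\nu=1$.

Put $\gamma(s)=be^{-s}/(s+\eps)$. The matrix $H$ is lower triangular, with
\[
H_{j0}=\frac{\gamma^j}{s-\lambda},\qquad H_{jl}=\frac{\gamma^{j-l}}{s+\eps}\quad(1\le l\le j).
\]
We have $|\gamma(\lambda)|\le1/2$ and $|\gamma(\lambda)\gamma(-\lambda)|=b^2/(\lambda^2-\eps^2)\le1/3$. Hence the $l$-th entry of the vector $\mathbf a=H^\top(-\lambda)\bigl(\gamma(\lambda)^j\bigr)_{j}$ has modulus at most $C2^{-l}$. The only nonzero column of $R(t)$ is the first one, $e^{\lambda t}\mathbf a$. Since $|\gamma(i\omega)|\le8$, formula \eqref{eq:U} gives
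\begin{equation}\label{eq:Mchain}
\log(2+M)\le Cn\qquad\text{for }n\ge\kappa.
\end{equation}
Write $F=(F_0,\dots,F_{n-1})$. By \eqref{eq:Qres} and \eqref{eq:Fx}, if $\|\xs\|_2=1$, then
\begin{equation}\label{eq:Qchain}
Q(F)=1+2\hat F_0(\lambda)\,\mathbf a^\top\hat F(-\lambda)\ge1-C\kappa^2e^\kappa|\hat F_0(\lambda)|.
\end{equation}
The next lemma shows that a long chain forces $\hat F_0(\lambda)$ to be small on $V^n$.

\begin{lemma}\label{lem:chain}
For every $B\ge1$ there is a constant $C_B$ with the following property. Let $J\ge1$ and $k\ge\kappa J$ be integers. Let $q\in C^k(\R)$ be supported in $[-J,0]$ and satisfy
\begin{enumerate}
\item[(i)] every element of $V$ annihilates $q^{(l)}(\cdot-j)$ for $0\le l<j\le J$;
\item[(ii)] $|q|\le1$ and $|q^{(k)}|\le(Bk/J)^k$;
\item[(iii)] $|\hat q(-\lambda)|\ge e^{-Bk}$.
\end{enumerate}
If $n\ge C_Bk^2/(\kappa J)$, then the form $Q$ of system \eqref{eq:chain} is positive definite on $V^n$.
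\end{lemma}
\begin{proof}
Let $F\in V^n$ with $\|\xs\|_2=1$. By \eqref{eq:Fx},
\begin{equation}\label{eq:Fj}
|\hat F_j(s)|+|\hat F_j'(s)|\le C\kappa(1+|s|)e^{-\Re s},\qquad\Re s\le0.
\end{equation}
The last component of $\hat x$ equals $\gamma^{n-1}f$, where $f=\sum_{j=0}^{n-1}f_j$ and
\[
f_0=\frac{\hat F_0}{s-\lambda},\qquad f_j=\frac{\gamma^{1-j}e^s\hat F_j}b=\frac{(s+\eps)^{j-1}e^{js}\hat F_j}{b^j}\quad(j\ge1).
\]

\emph{Step 1: $f$ is small in a region of the left half-plane.} Define
\[
\zeta(s)=\log\frac b2-s-\log(\eps-s),\qquad\cD=\{s:\Re s<0,\ \Re\zeta(s)>0\}.
\]
On the closure of $\cD$ we have $|s-\eps|e^{\Re s}\le b/2$. So $|1/\gamma|\le1/2$ and $|s|\le be^{-\Re s}/2$ there. By \eqref{eq:Fj}, $|e^sf(s)|\le C\kappa$ on this set.

The part of $\partial\cD$ on the imaginary axis is contained in $\Sigma=\{i\omega:|i\omega-\eps|\le b/2\}$, a segment of length comparable to $\kappa$. On $\Sigma$ we have $|\gamma|\ge2$, so Parseval's formula gives $\|f\|_\Sigma\le C2^{-n}$. Termwise differentiation gives $|f'|\le C\kappa$ there. The inequality $\max_\Sigma|f|^2\le\|f\|_\Sigma^2/|\Sigma|+2\|f\|_\Sigma\|f'\|_\Sigma$ then yields $|f|\le C\kappa2^{-n/2}$ on $\Sigma$.

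On the rest of $\partial\cD$ we have $\Re\zeta=0$, and therefore
\[
|\Im s|+|\Re s|+\eps\ge|s-\eps|=\tfrac b2e^{|\Re s|}\ge\tfrac b2+|\Re s|.
\]
Thus $|\Im\zeta|\ge3b/8-\pi/2>b/8$ there, since $b\ge7$. Consider
\[
\varpi(s)=\frac1\pi\int_{-b/8}^{b/8}\frac{\Re\zeta(s)}{|\zeta(s)-i\tau|^2}\dd\tau.
\]
This function is harmonic in $\cD$, lies between $0$ and $1$, and tends to zero on $\partial\cD\setminus\Sigma$. The maximum principle for subharmonic functions that are bounded above gives
\begin{equation}\label{eq:fsmall}
|f(s)|\le C\kappa\,e^{-\Re s}\,2^{-n\varpi(s)/2},\qquad s\in\cD.
\end{equation}

\emph{Step 2: a contour formula for $\hat F_0(\lambda)$.} Put $\sigma=k/J\ge\kappa$, and let $\Gamma$ be the curve
\[
s=-\sigma-\log(1+|\omega|/\sigma)+i\omega,\qquad\omega\in\R.
\]
We claim that
\begin{equation}\label{eq:cont}
\frac1{2\pi i}\int_\Gamma f(s)\hat q(-s)\dd s=-\hat F_0(\lambda)\hat q(-\lambda).
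\end{equation}
By (ii), for $\Re s\le0$,
\begin{equation}\label{eq:qhat}
|\hat q(-s)|\le Je^{-J\Re s}\min\{1,(B\sigma/|s|)^k\}.
\end{equation}
Hence $f_j(s)\hat q(-s)=O\bigl(|s|^{j-k}e^{(j-1-J)\Re s}\bigr)$ as $|s|\to\infty$. Note that $k\ge J+3$.

For $j\ge J+2$, this is $O(|s|^{J+1-k})$ to the left of $\Gamma$, so the $j$-th integral vanishes. For $j\le J+1$, it is $O(|s|^{J+1-k})$ between $\Gamma$ and the imaginary axis. We may then integrate along the axis and use Parseval's formula.

For $1\le j\le J+1$, the result is $b^{-j}$ times the value of $F_j$ on $\bigl((\eps-\frac{\dd}{\dd t})^{j-1}q\bigr)(\cdot-j)$. This is zero by (i) if $j\le J$, and by the support of $q$ if $j=J+1$. Finally, $f_0(i\omega)$ is the Fourier transform of the square integrable solution of $\dot u=\lambda u+F_0$. That solution equals $-\hat F_0(\lambda)e^{\lambda t}$ for $t<0$, which proves \eqref{eq:cont}.

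\emph{Step 3: the estimate.} On $\Gamma$ we have $|s-\eps|\le2(\sigma+|\omega|)$. Hence $\Re\zeta\ge\sigma+\log\frac b{4\sigma}\ge\sigma/2$, and $\Gamma\subset\cD$. Let $\beta\ge1$. For $|\omega|\le\beta\sigma$ we have $|\zeta|\le C\beta\sigma$, and so $\varpi\ge c\kappa/(\beta^2\sigma)$.

Insert \eqref{eq:fsmall} and \eqref{eq:qhat} in \eqref{eq:cont}, and substitute $|\omega|=\sigma u$. Using $(J+1)\sigma\le2k$, $\kappa\le k$ and $J+2\le k/2$, we obtain
\begin{align*}
|\hat F_0(\lambda)\hat q(-\lambda)|&\le C\kappa k\,e^{2k}\Bigl[e^{-\frac{cn\kappa}{\beta^2\sigma}}\int_0^\beta(1+u)^{J+1}\dd u+B^k\int_\beta^\infty\frac{(1+u)^{J+1}}{u^k}\dd u\Bigr]\\
&\le C^k\Bigl[\beta^ke^{-\frac{cn\kappa}{\beta^2\sigma}}+\bigl(B/\sqrt\beta\bigr)^k\Bigr].
\end{align*}
By (iii) and \eqref{eq:Qchain}, $1-Q(F)$ is at most $(Ce^B)^k$ times the last bracket. Choose $\beta$, depending only on $B$, so that the second term contributes at most $1/4$. Then choose $C_B$ so that the first term contributes at most $1/4$ whenever $n\ge C_Bk\sigma/\kappa$. This gives $Q(F)\ge1/2$.
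\end{proof}

\begin{theorem}\label{th:low}
There is an absolute constant $C$ such that the following statements hold for all $\kappa\ge28$ and all integers $N\ge\kappa$.
\begin{enumerate}
\item[(a)] If $n\ge C\frac{N^2}\kappa\log\frac{eN}\kappa$, then the unstable system \eqref{eq:chain} with $\lambda=2b$ has $\bP_N\ge0$.
\item[(b)] If $n\ge C\frac{N^2}\kappa$, then the same system has $\bK_N>0$ for every choice of nodes.
\item[(c)] If $\dim V\le N$ and $n\ge C\frac{N^2}\kappa\log^2\frac{eN}\kappa$, then system \eqref{eq:chain} passes the $V$-test for some $\lambda\in[2b,3b]$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we apply Lemma~\ref{lem:chain} with an absolute constant $B$. The functions below are defined on $[-J,0]$ and extended by zero. Condition (ii) comes from Bernstein's inequality for trigonometric polynomials. In (a) and (b) we also use Jensen's inequality, with $\int_0^1\log\sin^2(\pi t)\dd t=-\log4$.

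(a) Since $D=0$, it suffices to let $V$ be spanned by $\delta_0$ and the polynomials of degree less than $N$ on $[0,1]$. Take $J=\lceil\log(eN/\kappa)\rceil\le N$, $k=NJ$, and
\[
\psi(t)=\sin^{2N}(\pi t)\sin^{2k}(\pi t/J),\qquad q=(4\pi N)^{-N}\psi^{(N)}.
\]
The extension of $q$ is of class $C^k$. The derivatives of $\psi$ of order less than $2N$ vanish at the integers, so (i) follows by integration by parts. The highest frequency of $\psi$ is $4\pi N=4\pi k/J$, which gives (ii). Finally,
\[
|\hat q(-\lambda)|=\Bigl(\frac\lambda{4\pi N}\Bigr)^N\int_{-J}^0e^{\lambda t}\psi\,\dd t\ge\Bigl(\frac\kappa{8\pi N}\Bigr)^Ne^{-\kappa J}4^{-N-k}\ge e^{-Bk}.
\]

(b) Let $V$ be spanned by the $\delta_{t_i}$. Take $J=1$, $k=N$ and
\[
q(t)=\sin^{2N}(\pi t)\prod_{i=0}^N\sin^2\bigl(\pi(t-t_i)\bigr).
\]
Then $q(t_i-1)=0$, the highest frequency is at most $5\pi N$, and $\hat q(-\lambda)\ge e^{-\kappa}4^{-2N-1}$.

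(c) Take $J=1$, $k=\lceil N\log(eN/\kappa)\rceil$ and $\lambda_j=2b+jb/N$ for $j=0,\dots,N$. Put
\[
p(t)=\sum_{j=0}^Nc_je^{\lambda_jt},\qquad q(t)=\sin^{2k}(\pi t)\,p(t).
\]
Condition (i) consists of at most $N$ linear equations for the $N+1$ real numbers $c_j$. Choose a solution with $\sum_j|c_j|=1$. Then $|q|\le1$ and $|q^{(k)}|\le(2\pi k+3b)^k\le(8k)^k$. Moreover,
\[
\max_j|\hat q(-\lambda_j)|\ge\int_{-1}^0pq\,\dd t\ge2^{-k}\int_{-3/4}^{-1/4}p^2\,\dd t.
\]

Write $p(t)=e^{2bt}p_0(X)$, where $X=e^{bt/N}$ and $p_0(X)=\sum_jc_jX^j$. For $t\in[-3/4,-1/4]$, the variable $X$ covers a subinterval of $[0,1]$ whose length is comparable to $\kappa/N$. Expanding $p_0$ in the Legendre polynomials of this interval shows that $\sum_j|c_j|$ is at most $(CN/\kappa)^N$ times the quadratic mean of $p_0$ on it. Consequently,
\[
\max_j|\hat q(-\lambda_j)|\ge2^{-k}e^{-\kappa}(c\kappa/N)^{2N}\ge e^{-Bk}.
\]
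So (iii) holds with $\lambda$ equal to one of the $\lambda_j$.
\end{proof}

To compare the upper and lower bounds, fix $d$, $\kappa$ and $\Lambda_0$. Let $\mathcal C$ be the class of all systems that satisfy Assumption~\ref{as}, $hr\le\kappa$ and $\Lambda\le\Lambda_0$. Call a test \emph{valid} if every system in $\mathcal C$ that passes it is exponentially stable. Let $N_{\mathrm{pol}}$ be the least $N$ for which $\bP_N\ge0$ is valid. Let $N_{\mathrm{val}}$ be the least $N$ for which $\bK_N>0$ is valid with some fixed nodes. Let $N_{\mathrm{any}}$ be the least dimension of a space $V$ whose $V$-test is valid.

\begin{corollary}\label{cor:sharp}
There is an absolute constant $C_*$ such that, for $\kappa\ge28$ and $\Lambda_0\ge C_*\kappa$,
\[
N_{\mathrm{pol}}\asymp\sqrt{\frac{\kappa\Lambda_0}{\log(\Lambda_0/\kappa)}},\qquad N_{\mathrm{val}}\asymp\sqrt{\kappa\Lambda_0},\qquad N_{\mathrm{any}}\ge\frac{c\sqrt{\kappa\Lambda_0}}{\log(\Lambda_0/\kappa)}.
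\]
Here $\asymp$ means equality up to factors that depend only on $d$. The same holds if the condition $\Lambda\le\Lambda_0$ in the definition of $\mathcal C$ is replaced by $n\le\Lambda_0$, or by $\log(2+M)\le\Lambda_0$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{th:pol} and~\ref{th:val}, since the term $\kappa$ is absorbed when $\Lambda_0\ge C_*\kappa$.

For the lower bounds, take system \eqref{eq:chain} with $n=\lfloor c\Lambda_0\rfloor$. If $c$ is small and $C_*$ is large, then $n\ge\kappa$, and by \eqref{eq:Mchain} both $n$ and $\log(2+M)$ are at most $\Lambda_0$. Let $N$ be the integer part of a small absolute multiple of the claimed bound. For large $C_*$, we have $N\ge\kappa$ and $\log(eN/\kappa)\le\log(\Lambda_0/\kappa)$. The corresponding part of Theorem~\ref{th:low} then shows that the test is not valid at order $N$. A test of smaller order is a restriction of one of order $N$, so it is not valid either.
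\end{proof}

\section{Illustrative examples}\label{sec:ex}

The two examples show the roles of the two terms in \eqref{eq:Npol}.

\textit{Example 1:} Consider $\dot x(t)=-\kappa x(t-1)$ with $\kappa\ge1$ and $\cos\kappa\ne0$. Its Lyapunov matrix is
\[
U(\theta)=\frac{1+\sin\kappa}{2\kappa\cos\kappa}\cos(\kappa\theta)-\frac{\sin(\kappa|\theta|)}{2\kappa}.
\]
At the stability boundary $\kappa\to\pi/2$ we have $M\to\infty$, and the order given in \cite{pbm} diverges. The orders of Theorems~\ref{th:pol} and~\ref{th:val} stay bounded, because $\Lambda\le1$.

A pair of roots enters the right half-plane at each value $\kappa=\pi/2+2\pi j$, so $\nu\ge\kappa/\pi-1/2$. Both test matrices have size $N+1$. A term linear in $\kappa$ is therefore needed for the root count, already for $n=1$.

\textit{Example 2:} For $\kappa=28$ and $\lambda=2b$, system \eqref{eq:chain} reads
\[
\dot x_0(t)=14x_0(t),\qquad\dot x_j(t)=-\tfrac78x_j(t)+7x_{j-1}(t-1),\quad j=1,\dots,n-1.
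\]
The delay, the coefficient norms and the location of the roots do not depend on $n\ge2$, and the unstable root $14$ is far from the imaginary axis. Nevertheless, for large $n$, Theorem~\ref{th:low} gives $\bP_N\ge0$ for all $N\le c\sqrt{n/\log n}$. It also gives $\bK_N>0$ for all nodes and all $N\le c\sqrt n$. By Theorems~\ref{th:pol} and~\ref{th:val}, constant multiples of these orders reveal the instability, with Chebyshev nodes in the second case.

\section{Conclusions}\label{sec:concl}

For neutral-type systems with one delay that satisfy Assumption~\ref{as}, the polynomial test and the test by values count the unstable roots at an order governed by $hr$ and $\min\{n,\log(2+M)\}$. For a fixed bound $\kappa\ge28$ on $hr$ and unrestricted dimension, their worst-case orders grow like $\sqrt{\log M/\log\log M}$ and $\sqrt{\log M}$, respectively, the latter with Chebyshev nodes. In this regime a criterion can thus be written with values of the Lyapunov matrix alone, at the cost of a factor $\sqrt{\log\log M}$. No fixed family of scalar test functions gains more than that factor over polynomials.

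Several questions are not settled here. Replacing the published order formulas in computations would require good numerical constants. The exact growth of $N_{\mathrm{any}}$ and the best order for equidistant nodes are not determined, and systems with several delays are not treated.

\end{document}
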